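# On the First Phase of Gauss-Newton Algorithms for Well-Conditioned Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

On compositional problems whose inner function has uniformly surjective Jacobians, Gauss-Newton algorithms start with a slow phase. The known bounds on its length are proportional to a scaled initial gap $N$, whatever the condition number $\rho_g$ of the Jacobians. We ask how much a bound on $\rho_g$ can shorten this phase. For every $\rho_g$ above an absolute constant, we show that its dimension-free oracle complexity is $N\exp(-\Theta(\sqrt{\ln N}/\rho_g))$, up to constant factors. The upper bound is attained by a deterministic algorithm that needs none of the constants of the problem. The lower bound holds for all randomized algorithms.

**Keywords:** Gauss-Newton, Oracle Complexity, Extrapolation

## 1. Introduction

We study the compositional problem

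$$\min_{w\in\mathbb R^p}\{f(w):=h(g(w))\},\tag{1}$$

where $h:\mathbb R^q\to\mathbb R$ is $\mu_h$-strongly convex with $L_h$-Lipschitz gradients and $g:\mathbb R^p\to\mathbb R^q$ is nonlinear. In control, $g$ maps a command to a trajectory and $h$ is a tracking cost. In regression, $g$ maps parameters to predictions and $h$ is a loss. In both cases $h$ is explicit, so we treat it as known and count the calls to the oracle $w\mapsto(g(w),\nabla g(w))$. Here $\nabla g(w)\in\mathbb R^{p\times q}$ is the transposed Jacobian. We assume that, for all $w,v$,

$$0<\sigma_g\le\sigma_{\min}(\nabla g(w))\le\sigma_{\max}(\nabla g(w))\le\ell_g,\qquad\|\nabla g(w)-\nabla g(v)\|\le L_g\|w-v\|.\tag{2}$$

The map $g$ is then onto, and solving (1) amounts to solving $g(w)=x^*$, where $x^*$ minimizes $h$.

Under (2), and for $h$ with Lipschitz Hessians, Roulet, Fazel, Srinivasa and Harchaoui [9] prove that a regularized generalized Gauss-Newton (RGGN) algorithm reduces the gap from $\delta_0=f(w_0)-\min f$ to $\varepsilon$ within

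$$4\theta_g(\sqrt{\delta_0}-\sqrt\varepsilon)+2\rho_h\ln\frac{\delta_0}{\varepsilon}+2\alpha\ln\frac{\theta_g\sqrt{\delta_0}+\rho_g}{\theta_g\sqrt\varepsilon+\rho_g}\tag{3}$$

iterations. Here $\theta_g=L_g/(\sigma_g^2\sqrt{\mu_h})$, $\rho_g=\ell_g/\sigma_g$, $\rho_h=L_h/\mu_h$, and $\alpha$ is a further condition number. Far from a solution, (3) is dominated by a first phase whose length is of order

$$N:=\theta_g\sqrt{\delta_0}.$$

Although $\ell_g$ is part of the assumptions, it plays no role in this term. *By how much can the first phase be shortened when $\rho_g$ is bounded?*

We show that the best possible gain is a factor $\exp(\Theta(\sqrt{\ln N}/\rho_g))$. At a fixed condition number, this factor grows faster than every power of $\ln N$ and slower than every power of $N$. Sec. 2 gives the ideas and the statement, and Sec. 3 relates them to the literature. The proofs are in the Appendix.

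## 2. Complexity Analysis

**Gauss-Newton steps with recursive extrapolation.** We describe both arguments informally before stating Theorem 1.

Suppose that we have moved from $w$ to $w_1$, and that $g(w_1)$ lies halfway between $g(w)$ and a target $y$. We then try the point $\hat w=2w_1-w$. If $g(\hat w)$ is close to $y$, the second half of the work is almost free. Otherwise, since $g$ is Lipschitz, every point $w_2$ that reaches $y$ is far from $\hat w$. The path then bends at $w_1$, which shortens the chord $w_2-w$.

These two effects have different orders. Correcting an extrapolation with relative error $u$ can lengthen the chord by a relative amount $u$. A bend only shortens it by about $u^2/\rho_g^2$. We balance them by accepting $\hat w$ only when its error is small *compared with the work spent on the first half*.

Specifically, for a residual of size $r$, measured in units of $\sigma_g^2/(2L_g)$, we follow the potential

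$$(\text{chord}/r)^2+\text{work}/r^{1-\lambda}.$$

It grows by $O(\rho_g^2\lambda^2)$ when $r$ doubles. It therefore stays bounded over $\ln N$ scales if $\lambda$ is of order $1/(\rho_g\sqrt{\ln N})$.

**A hard problem with a bounded condition number.** The usual hard functions reveal one coordinate per call and allow a bounded amount of progress per coordinate. The algorithm above shows that no long chain of this kind is well conditioned.

We let the progress per coordinate vary over a range of order $2^m$. This progress is recorded by $m$ pointers that advance along a chain of $T$ coordinates at speeds $1,1/2,\dots,2^{1-m}$. Every pointer adds to the progress, but the cost $\sqrt{\ln T}$ of hiding the next coordinates is paid only once. This yields a condition number $O(1+\sqrt{\ln T}/m)$ with $N$ of order $2^mT$. An envelope that is concave in the squared coordinates then turns this discrete structure into a smooth function without small gradients.

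**Theorem 1** *There are absolute constants $c,C,\rho_0,N_0>0$ such that the following holds.*

*(i) For every problem (1) satisfying (2) with $N\ge1$, a deterministic algorithm reaches an accuracy $\varepsilon$ with a number of oracle calls at most*

$$CN\exp\left(-c\,\frac{\sqrt{\ln N}}{\rho_g}\right)+\log_2\log_2\left(2+\frac{\rho_h}{\theta_g^2\varepsilon}\right).\tag{4}$$

*(ii) Let $\rho\ge\rho_0$, $N\ge N_0$, $q\ge1$, $p\ge q+CN^4$, $h(x)=\|x\|^2/2$ and $w_0=0$. Consider any randomized algorithm whose number of oracle calls is at most*

$$cN\exp\left(-C\,\frac{\sqrt{\ln N}}{\rho}\right).\tag{5}$$

*There is a map $g$ satisfying (2), with $\rho_g=\rho$ and $\theta_g\sqrt{\delta_0}=N$, on which its output $w$ satisfies $f(w)-\min f\ge\delta_0/4$ with probability at least $9/10$. The algorithm may know all the constants.*

Part (i) improves on the actual behavior of the RGGN algorithm. For $h(x)=\|x\|^2/2$, the regularization prescribed in [9, Theorem 1] is at least $L_g\|g(w_k)\|$. Each step then has length at most $\ell_g/L_g$, so halving the residual always takes at least $N/(\sqrt2\rho_g^2)$ iterations. Part (ii) shows that no algorithm achieves $O(N^{1-\beta})$ for any $\beta>0$, even at the fixed condition number $\rho_0$.

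The constants are not optimized, and the guaranteed gain appears only for very large $N$. The lower bound does not cover $\rho_g<\rho_0$, small dimensions, or square systems.

**Implementation without the constants.** The recursion, given as Algo. 1 in Appendix A.1, has two parameters. A search over both removes the need to know $\sigma_g$, $\ell_g$ or $L_g$. Corollary 3 shows that this changes only the absolute constants in (4).

## 3. Comparisons to Previous Work

**Gauss-Newton methods with surjective Jacobians.** A first phase of length $O(N)$ was obtained by Nesterov [7] for a modified Gauss-Newton method, by Polyak and Tremba [8] for damped Newton steps, and in [9, 10] for general outer functions.

The closest work is that of Yudin and Gasnikov [13, Theorem 18]. They prove an $\Omega(N)$ lower bound for methods that stay in the span of the observed Jacobian rows, on a class with no upper bound on the Jacobians. Algo. 1 is such a method. Theorem 1 thus shows that their bound fails under (2) at any fixed $\rho_g$, and gives the rate that replaces it for $\rho_g\ge\rho_0$.

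When $g$ is itself a gradient, Su, Zhang and Zhao [11] need only $O(\rho_g^2)$ calls per halving of the residual. Part (ii) excludes such a bound for general $g$.

**Lower bounds from chains.** Chains, random rotations and the soft projection used in Appendix A.2 come from Woodworth and Srebro [12] and Carmon et al. [3]. For the chain of length $T$ in [3], the Lipschitz constant is of order $\sqrt T$ times the guaranteed gradient norm.

Kornowski [5] builds Lipschitz chains for Goldstein stationarity, using in particular a Euclidean norm of positive parts, as we do in Lemma 6. His Theorem 3.1 applies when the number of descent steps is at most of the order of the squared ratio between the Lipschitz constant and the accuracy. This is the analogue of $N\lesssim\rho_g^2$. Our construction allows $N\to\infty$ with $\rho_g$ fixed.

**Extrapolation and affine approximation.** Secant predictors are classical in numerical continuation [1]. Uniform convexity forces Lipschitz maps to be nearly affine at some scale, a principle developed by Bates et al. [2], and our use of the parallelogram law is an instance of it. The smoothing in Lemma 5 is in the spirit of Lasry and Lions [6]. To our knowledge, the acceptance rule based on work, the construction with pointers, and the matching rate of Theorem 1 are new.

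# Appendix

Appendix A proves the upper bound, the lower bound and the adaptive version. Appendix B builds the function used in the lower bound.

Norms are Euclidean or operator norms. Products, squares, square roots, minima, positive parts and inequalities of vectors are taken entrywise. The vectors $x_{<j}$, $x_{\le j}$ and $x_{\ge j}$ keep the indicated entries of $x$ and are zero elsewhere. The notation $O(\cdot)$ hides absolute constants only.

## Appendix A. Complexity Analysis Proofs

### A.1. Upper Bound by Recursive Extrapolation

Denote the Gauss-Newton direction towards $y$ by

$$\mathrm{GN}(w,y)=\nabla g(w)(\nabla g(w)^\top\nabla g(w))^{-1}(y-g(w)),$$

and let $\Delta_*=\sigma_g^2/(2L_g)$. If $e=\|g(w)-y\|$, $t\in[0,1]$ and $w'=w+t\,\mathrm{GN}(w,y)$, then (2) gives

$$\|w'-w\|\le te/\sigma_g,\qquad\|g(w')-y\|\le(1-t)e+(te)^2/(4\Delta_*).\tag{6}$$

**Algorithm 1** $\mathrm{Track}(w,y,r)$, with parameters $\Delta>0$ and $\lambda\ge0$. It returns a point and an amount of work.

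1. If $r\le1$, return $(w+t\,\mathrm{GN}(w,y),\,r)$, where $t=\min\{1,2r\Delta/\|g(w)-y\|\}$.
2. Set $y_1=y+\frac{r}{2(r+1)}(g(w)-y)$ and $(w_1,W_1)=\mathrm{Track}(w,y_1,r/2)$.
3. Set $\hat w=2w_1-w$ and $a=(r/2)^\lambda W_1/30$.
4. If $\|g(\hat w)-y\|\le(a+1)\Delta$, *accept*: set $(w_2,W_2)=\mathrm{Track}(\hat w,y,a)$.
5. Otherwise, *reject*: set $(w_2,W_2)=\mathrm{Track}(w_1,y,r/2)$.
6. Return $(w_2,W_1+W_2)$.

We call $r$ the radius of a call, and say that the call is *valid* if $\|g(w)-y\|\le(r+1)\Delta$.

**Theorem 2** *Assume (2). Let $n\ge1$ be an integer, $\Delta\le\Delta_*$ and $0\le\lambda\le1/(33\rho_g\sqrt n)$. A valid call with radius $2^n$ returns a point $w'$ with $\|g(w')-y\|\le\Delta$, using at most $1440\cdot2^{(1-\lambda)n}$ oracle calls.*

**Proof** Replacing $g$ by $v\mapsto g(\Delta v/\sigma_g)/\Delta$, we may assume that $\Delta=\sigma_g=1$, $\ell_g=\rho_g$ and $\Delta_*\ge1$.

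We prove the following by induction on $j\in\{0,\dots,n\}$. Every valid call with $0<r\le2^j$ terminates, and its output $(w',W)$ satisfies $\|g(w')-y\|\le1$ and

$$s^2+\omega\le5+j/n,\qquad\text{where }s=\|w'-w\|/r,\quad\omega=W/r^{1-\lambda}.\tag{7}$$

If $r\le1$, then $e\le r+1\le2$ and $te=\min\{e,2r\}$. By (6), the new residual is at most $e^2/4\le1$ if $te=e$, and at most $1-r+r^2\le1$ if $te=2r$. Also $s\le2$ and $\omega=r^\lambda\le1$, so (7) holds.

Now let $1<r\le2^j$ and $V=5+(j-1)/n\le6$. We have $\|g(w)-y_1\|\le r/2+1$ and $\|y_1-y\|\le r/2$. Hence the first recursive call is valid, and $\|g(w_1)-y\|\le r/2+1$. Write $s_i,\omega_i$ for the quantities (7) of the two recursive calls. Then

$$u:=a/r=\omega_1/60\in(0,1/10].$$

In both branches the second call is therefore valid, with radius at most $2^{j-1}$. Thus $\|g(w_2)-y\|\le1$ and $s_i^2+\omega_i\le V$ for $i=1,2$. It remains to show that $s^2+\omega\le V+1/n$.

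*Accepted extrapolation.* Here $s\le s_1+us_2$, so $s^2\le s_1^2+13u$. Moreover $\omega=2^{\lambda-1}\omega_1+u^{1-\lambda}\omega_2$.

We have $u^{1-\lambda}\le2u+\lambda^2$. Indeed, either $u^{-\lambda}\le2$, or $u<2^{-1/\lambda}$ and then $u^{1-\lambda}\le2^{1-1/\lambda}\le\lambda^2$ because $\lambda\le1/33$. Therefore

$$s^2+\omega\le s_1^2+\left(\tfrac{25}{60}+2^{\lambda-1}\right)\omega_1+6\lambda^2\le V+1/n.$$

*Rejected extrapolation.* Let $b=\|w_2-\hat w\|/r$. Since $\|g(w_2)-g(\hat w)\|>a$, we have $\omega_1\le60\rho_gb$. Since $w_2-\hat w=(w_2-w_1)-(w_1-w)$, the triangle inequality and the parallelogram law give

$$|s_1-s_2|\le2b,\qquad s^2=(s_1^2+s_2^2)/2-b^2.$$

Let $\zeta=V-s_1^2-\omega_1\ge0$. Then

$$\omega_2\le V-s_2^2=\omega_1+\zeta+s_1^2-s_2^2\le\omega_1+\zeta+10b,$$

so $(\omega_1+\omega_2)/2\le65\rho_gb+\zeta/2$. As $\omega=2^\lambda(\omega_1+\omega_2)/2$ and $2^\lambda\le1+\lambda$,

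$$s^2+\omega\le V-\zeta/2-b^2+\lambda(65\rho_gb+\zeta/2)\le V+(65\rho_g\lambda/2)^2\le V+1/n.$$

*Number of oracle calls.* If $r>1$, the first leaf below the call has radius larger than $1/2$. Thus $W_1>1/2$ and $a\ge1/120$, so all radii are at least $1/120$.

The total work is the sum of the radii of the leaves, and it is at most $6\cdot2^{(1-\lambda)n}$ by (7). There are thus at most $720\cdot2^{(1-\lambda)n}$ leaves. The oracle is called at the initial point, at the output of each leaf, and at $\hat w$ for each internal node. In a binary tree, this makes twice the number of leaves. ∎

**Proof of Theorem 1(i)** Take $\Delta=\Delta_*$, $n=\lceil\log_2(3N)\rceil$ and $\lambda=1/(33\rho_g\sqrt n)$. Strong convexity gives $\|g(w_0)-x^*\|\le\sqrt{2\delta_0/\mu_h}\le2^n\Delta_*$. By Theorem 2, $\mathrm{Track}(w_0,x^*,2^n)$ reaches a residual of at most $\Delta_*$ within $8640N\exp(-\sqrt{\ln N}/(48\rho_g))$ calls.

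After $k$ further full Gauss-Newton steps, (6) bounds the residual by $4\Delta_*4^{-2^k}$. The gap is then at most $2\rho_h\theta_g^{-2}16^{-2^k}$, which proves (4). ∎

### A.2. Lower Bound for Randomized Algorithms

**Proof of Theorem 1(ii)** It suffices to treat $q=1$. For larger $q$, use $(w,w')\mapsto(g(w),\sigma_gw')$ with $w'\in\mathbb R^{q-1}$.

*The family of problems.* Let $T,m\ge1$ be integers and let $M\ge2^mT$. Take $G$, $\kappa$, $c_0$ and the open sets $O_t$ from Lemma 6, and let $L_0$ be an absolute Lipschitz constant of $\nabla G$. Set

$$\Gamma(z)=2M+G(0)-G(z),\qquad E(z)=\Gamma(z)-\langle\nabla\Gamma(z),z\rangle.$$

By Lemma 6, $\Gamma\ge M$ on $O_T$ and $|E|=O(M)$. Choose $1\le R=O(M)$ such that $|E|\le c_0R/2$. For $U\in\mathbb R^{p\times T}$, define

$$s(w)=\sqrt{1+\|w\|^2/R^2},\qquad z(w)=U^\top w/s(w),\qquad g_U(w)=s(w)\,\Gamma(z(w)).$$

Then

$$\nabla g_U(w)=U\nabla\Gamma(z(w))+E(z(w))\,\frac{w}{R^2s(w)}.$$

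The map $w\mapsto w/s(w)$ is $1$-Lipschitz with values in the ball of radius $R$. The function $E$ is $L_0R$-Lipschitz on $\{\|z\|\le R\}$, since $\nabla E(z)=-\nabla^2\Gamma(z)z$ almost everywhere. Hence, if $U$ has orthonormal columns, $g_U$ satisfies (2) with

$$\sigma_g=c_0/2,\qquad L_g=2L_0+1,\qquad\text{any }\ell_g\ge9\kappa.$$

Moreover $\delta_0=2M^2$, and $f(w)\ge\delta_0/4$ whenever $z(w)\in O_T$.

*Hiding the columns.* Fix the random seed of an algorithm that makes $T-1$ calls, and regard its output as a $T$-th query. Draw $U$ uniformly among the matrices with orthonormal columns. Let $U^{(t)}$ keep the first $t$ columns of $U$ and be zero elsewhere.

Consider the auxiliary run in which the $t$-th query $v_t$ is answered according to $g_{U^{(t)}}$. In this run, $v_t$ depends only on the columns $U_1,\dots,U_{t-1}$. Given these, each $U_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $p-T$. Markov's inequality gives

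$$\mathbb P\big(|\langle U_i,v_t\rangle|\ge s(v_t)\big)\le R^2/(p-T).$$

If $p\ge T+10T^2R^2$, then with probability at least $9/10$ we have $z(v_t)\in O_t$ for all $t\le T$. On this event, Lemma 6(b) shows that $g_U=g_{U^{(t)}}$ near $v_t$ for each $t$. The true run therefore coincides with the auxiliary one, and its output has a gap of at least $\delta_0/4$. Averaging over the seed yields a fixed $U$ for which the algorithm fails with probability at least $9/10$.

*Choice of the parameters.* Note that $\sigma_g$ and $L_g$ are absolute constants. Set $\rho_0=774/\sigma_g$ and

$$M=\frac{\sigma_g^2N}{\sqrt2L_g},\qquad m=\left\lceil\frac{450\sqrt{\ln N}}{\sigma_g\rho}\right\rceil,\qquad T=\lfloor2^{-m}M\rfloor.$$

For a large enough absolute $N_0$, we have $2\le T\le N$ whenever $N\ge N_0$ and $\rho\ge\rho_0$. Then $\theta_g\sqrt{\delta_0}=N$ and

$$9\kappa=387+225\sqrt{\ln T}/m\le\rho\sigma_g,$$

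so we may take $\ell_g=\rho\sigma_g$. The required dimension is $O(N^4)$. Finally $T-1\ge2^{-m}M/3$, which is at least (5) for suitable $c$ and $C$. ∎

### A.3. Total Complexity with Unknown Constants

**Algorithm 2** Repeat the following round from the current point $w$, with $e=\|g(w)-x^*\|$.

1. If $w+\mathrm{GN}(w,x^*)$ has a residual of at most $e/2$, move to it and end the round.
2. Otherwise, for $b=1,2,\dots$ and $j=0,\dots,b$, set $n=b+j$ and run $\mathrm{Track}(w,x^*,2^n)$ with $\Delta=2^{-n}e$ and $\lambda=2j/n$. Abort the run if it needs more than $1440\cdot2^{b-j}$ oracle calls.
3. As soon as a run returns a point with a residual of at most $e/2$, move to it and end the round.

**Corollary 3** *Under the assumptions of Theorem 1(i), Algo. 2 satisfies (4) for suitable absolute constants.*

**Proof** Suppose that $e>\Delta_*$. Let $n=\lceil\log_2(e/\Delta_*)\rceil$, $j=\lfloor\sqrt n/(66\rho_g)\rfloor$ and $b=n-j$. By Theorem 2, the run indexed by $(b,j)$ succeeds. The round thus costs $O(2^b)=O(2^{n-\sqrt n/(66\rho_g)})$ calls.

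Each round lowers $n$ by at least one, and these bounds decrease geometrically. Their sum is therefore bounded by the first term of (4). Once $e\le\Delta_*$, step 1 always succeeds by (6), and we conclude as in the proof of Theorem 1(i). ∎

## Appendix B. Helper Lemmas

Throughout, $T,m\ge1$ are integers and

$$\kappa=43+25\sqrt{\ln T}/m.$$

### B.1. Profiles Built from Pointers

Lemma 4 provides a family of vectors, each with a value. One more coordinate allows a unit gain in value with a bounded move. Erasing the last coordinates costs at most $\kappa$ times their norm.

**Lemma 4** *There is a finite set $\mathcal A\subset\mathbb R_+^T\times[0,2^mT]$, containing $(0,0)$, such that every $(\xi,V)\in\mathcal A$ has the following properties.*

*(a) There is an integer $H\in\{0,\dots,T\}$, called the height, with $\xi_i\ge1$ for $i\le H$ and $\xi_i=0$ for $i>H$.*

*(b) If $H<T$, then $\mathcal A$ contains a pair $(\xi^+,V+1)$ of height $H+1$ with $\|(\xi^+-\xi)_+\|\le2$.*

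*(c) For each $j\in\{1,\dots,T+1\}$, $\mathcal A$ contains a pair $(\xi^-,V^-)$ with $\xi^-\le\xi_{<j}$ and*

$$V-V^-\le\min\{\kappa\|\xi_{\ge j}\|,\ \|\xi_{\ge j}\|^2\}.$$

**Proof** Consider pointers $T\ge\tau_0\ge\dots\ge\tau_{m-1}\ge\tau_m=0$ with $2^k\tau_k\in\mathbb Z$. Below, $k$ ranges over $\{0,\dots,m-1\}$. Define the zones $Z_k=(\tau_{k+1},\tau_k]$ and, for $t\in(0,T]$,

$$v(t)=\frac1m\sum_k2^k\mathbf 1\{t\le\tau_k\},\qquad A(t)=1+\sum_k4^k(\tau_k-t)_+.$$

Let $B(t)=2^k(\tau_k-t)/\sqrt{|Z_k|}$ for $t\in Z_k$, and $B(t)=0$ for $t>\tau_0$. With $K=2m+2\sqrt{3\ln(4^mT)}$, set

$$\phi=\sqrt{\mathbf 1_{(0,\tau_0]}+v}+\frac{\sqrt A-1+\sqrt m\,B}{K},\qquad\xi_i=\|\phi\|_{L^2(i-1,i)},\qquad V=\int_0^Tv.$$

Let $\mathcal A$ consist of all the resulting pairs. Then $V\le2^mT$, and (a) holds with $H=\tau_0$.

*Proof of (b).* Take $\tau_k^+=\tau_k+2^{-k}$, and mark the associated objects with a superscript $+$. Then $V^+=V+1$. We bound the increase of the three parts of $\phi$.

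The function under the first square root increases pointwise, and its integral increases by $2$. Its square root thus moves by at most $\sqrt2$ in $L^2$.

Next, $0\le A^+(t)-A(t)\le\sum_{k:\tau_k^+>t}2^k$, where the sum runs over an initial segment of indices. Since $(\sum_{k\le l}2^k)^2\le3\sum_{k\le l}4^k$, we have $(A^+-A)^2\le-3\,dA^+/dt$ almost everywhere. Hence

$$\int_0^T(\sqrt{A^+}-\sqrt A)^2\le\int_0^T\frac{(A^+-A)^2}{A^+}\le3\ln A^+(0)\le3\ln(4^mT).$$

Finally, let $t\in Z_k^+$. Then $t>\tau_{k+1}$ and $|Z_k^+|\ge|Z_k|$, so $B(t)\ge2^k(\tau_k-t)/\sqrt{|Z_k^+|}$. Thus $B^+-B\le1/\sqrt{|Z_k^+|}$ on $Z_k^+$, and $\|(B^+-B)_+\|_{L^2}\le\sqrt m$.

Altogether, $\|(\xi^+-\xi)_+\|\le\|(\phi^+-\phi)_+\|_{L^2}\le\sqrt2+1/2<2$.

*Proof of (c).* Let $s=j-1$ and $\tau_k^-=\min\{\tau_k,s\}$. The map $\tau\mapsto(\tau-t)/\sqrt{\tau-\tau_{k+1}}$ is increasing for $\tau\ge t>\tau_{k+1}$. Hence $\phi^-\le\phi\mathbf 1_{(0,s]}$, and $\xi^-\le\xi_{<j}$.

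Let $r=\|\xi_{\ge j}\|=\|\phi\|_{L^2(s,T)}$. We have $V-V^-=\int_s^Tv\le r^2$. Since $v\le2^{k+1}/m$ on $Z_k$, we also have

$$V-V^-\le\frac2m\sum_k2^k|Z_k\cap(s,T]|.$$

For the zones contained in $(s,T]$, we use $\int_{Z_k}B^2=4^k|Z_k|^2/3$ and $\sqrt mB\le K\phi$. By Cauchy-Schwarz, these zones contribute at most $\sqrt3Kr$ to the sum.

At most one zone satisfies $\tau_{k+1}<s<\tau_k$. On $(s,\tau_k]$ we have $K\phi\ge\sqrt A$, so $K^2r^2\ge4^k(\tau_k-s)^2/2$. This zone contributes at most $\sqrt2Kr$. Therefore $V-V^-\le7Kr/m\le\kappa r$. ∎

### B.2. A Smooth Envelope

Lemma 5 turns $\mathcal A$ into a bounded smooth function. Let

$$\Pi=\{\pi\in\mathbb R^T:0\le\pi_1\le\dots\le\pi_T\le4\},$$

and define

$$\Psi(\pi)=\max_{(\xi,V)\in\mathcal A,\ 0\le X\le\xi}\big\{V-4\kappa\|\xi-X\|-\langle\pi,X^2\rangle\big\},\tag{8}$$

$$F(u)=\min_{\pi\in\Pi}\big\{\langle\pi+\pi^2,(u_+)^2\rangle+\Psi(\pi)\big\}.\tag{9}$$

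We use two standard forms of Danskin's theorem [4] for extrema over a compact set, with values and gradients jointly continuous. A minimum of $C^1$ functions is differentiable wherever all the active gradients agree. The subdifferential of a maximum of affine functions is the convex hull of the active gradients.

**Lemma 5** *The function $F$ has $364$-Lipschitz gradients. For all $u\in\mathbb R^T$, with $x=u_+$:*

*(a) $0\le F(u)\le2^mT$, $\ 0\le\nabla F(u)\le40x$, and $0\le\langle\nabla F(u),u\rangle\le2F(u)$;*

*(b) $\|\nabla F(u)\|\le7\kappa$;*

*(c) if $\|x_{\ge k}\|\le1/5$ for some $k\in\{1,\dots,T\}$, then $\|\nabla F(u)\|\ge\|x_{\ge k}\|/4$.*

**Proof** *Smoothness and (a).* Let $\pi,\pi'$ be minimizers in (9) for $u,u'$, and let $x'=u'_+$. Since $\Psi$ is convex, replacing $\pi$ by $\pi'$ raises the objective for $u$ by at least $\langle x^2,(\pi'-\pi)^2\rangle$. Adding the symmetric inequality gives

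$$\tfrac12\|(\pi'-\pi)(x+x')\|^2\le\langle\pi'+\pi'^2-\pi-\pi^2,\,x^2-x'^2\rangle\le9\|(\pi'-\pi)(x+x')\|\,\|x-x'\|.$$

Thus $\|(\pi'-\pi)(x+x')\|\le18\|x-x'\|$. It follows that $2(\pi+\pi^2)x$ does not depend on the minimizer and is $(40+18^2)$-Lipschitz in $u$. Hence

$$\nabla F(u)=2(\pi+\pi^2)x.$$

Part (a) follows from $\Psi\ge0$ and $F\le\Psi(0)\le2^mT$.

*Optimality conditions.* Let $y=\sqrt{1+2\pi}\,x$, so that

$$2\|\pi y\|\le\|\nabla F(u)\|\le\tfrac{10}3\|\pi y\|.\tag{10}$$

By optimality of $\pi$, there is a probability distribution on the maximizers $(\xi,V,X)$ in (8) such that

$$\langle y^2-\mathbb EX^2,\,e\rangle\ge0\quad\text{for every feasible direction }e\text{ of }\Pi\text{ at }\pi.\tag{11}$$

*Proof of (b).* The direction $e=-\pi^2$ is feasible, so $\|\pi y\|^2\le\mathbb E\|\pi X\|^2$. For a maximizer, comparing $X$ with $X-\epsilon\pi X$ as $\epsilon\downarrow0$ gives $\|\pi X\|\le2\kappa$. We conclude by (10).

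*Proof of (c).* If $\pi_k\ge1/8$, the claim follows from the formula for $\nabla F$ and the monotonicity of $\pi$. Assume that $\pi_k<1/8$. Let $j>k$ be the first index with $\pi_j=4$, or $j=T+1$ if there is none.

The indicator vector of $\{k,\dots,j-1\}$ and the vector $(\pi^2)_{<j}$ are feasible directions. By (11),

$$\mathbb EX_k^2\le\|y_{\ge k}\|^2\le9/25,\qquad\mathbb E\|(\pi X)_{<j}\|^2\le\|\pi y\|^2.$$

In particular, $X_k<1$ with probability at least $16/25$. We show that every maximizer with $X_k<1$ satisfies

$$\|(\pi X)_{<j}\|\ge1/8.\tag{12}$$

This gives $\|\pi y\|\ge1/10$, hence $\|\nabla F(u)\|\ge1/5$ by (10), which implies (c). Let $H$ be the height of $\xi$.

*Case $H<k$.* Take $\xi^+$ from Lemma 4(b). The vector $D=(\xi^+-\xi)_+$ is supported on $\{1,\dots,k\}$ and has norm at most $2$. The vector $X^+=\min\{X+D,\xi^+\}$ satisfies $0\le\xi^+-X^+\le\xi-X$. Comparing with $(\xi^+,V+1,X^+)$ in (8) yields

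$$1\le2\langle\pi X,D\rangle+\langle\pi,D^2\rangle\le4\|(\pi X)_{<j}\|+1/2,$$

which is (12).

*Case $H\ge k$.* The vector $d=\xi-X$ is nonzero, since $\xi_k\ge1>X_k$. Take $(\xi^-,V^-)$ from Lemma 4(c) for the index $j$, and let $X^-=\min\{X,\xi^-\}$. Then $X^-\le X_{<j}$ and $0\le\xi^--X^-\le d_{<j}$. Comparing with $(\xi^-,V^-,X^-)$ in (8) yields

$$4\kappa(\|d\|-\|d_{<j}\|)+4\|X_{\ge j}\|^2\le V-V^-\le2\kappa\|d\|+4\|X_{\ge j}\|^2.$$

The last inequality uses Lemma 4(c) and $\|\xi_{\ge j}\|\le2\max\{\|d\|,\|X_{\ge j}\|\}$. Hence $\|d_{<j}\|\ge\|d\|/2$. Comparing now $X$ with $X+\epsilon d_{<j}$ as $\epsilon\downarrow0$ gives

$$4\kappa\|d_{<j}\|^2/\|d\|\le2\langle\pi X,d_{<j}\rangle.$$

Therefore $\|(\pi X)_{<j}\|\ge\kappa$, and (12) holds. ∎

### B.3. A Well-Conditioned Chain

Lemma 6 composes $F$ with a map that reveals one coordinate at a time and keeps Lemma 5(c) applicable. For $t\in\{1,\dots,T\}$, let

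$$O_t=\{z\in\mathbb R^T:|z_i|<1\text{ for all }i\ge t\}.$$

**Lemma 6** *There is a function $G:\mathbb R^T\to\mathbb R$ with $O(1)$-Lipschitz gradients such that, with $c_0=1/12800$:*

*(a) $c_0\le\|\nabla G(z)\|\le8\kappa$ for all $z$;*

*(b) $G(z)=G(z_{\le t})$ on $O_t$, $\ G\le2^mT$ on $O_T$, and $G(0)\in[0,2^mT]$;*

*(c) $|G(z)-\langle\nabla G(z),z\rangle|=O(2^mT)$ for all $z$.*

**Proof** Fix a smooth function $\gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[3,\infty)$, with $0\le\gamma'\le1$. Let $\varphi(t)=\int_0^t\min\{s_+,1\}\,ds$. With the convention $z_0=3$, define

$$u_i(z)=\tfrac1{40}\Big(z_i-1+5\gamma(z_{i-1})\big(1-\gamma(z_i/10)\big)\Big),$$

$$G(z)=F(u(z))-\varphi\big(\|(-\mathbf 1-z)_+\|\big)+\varphi(z_T-1).$$

We have $\partial_iu_i\in[1/80,1/40]$ and $\partial_{i-1}u_i\in[0,1/8]$. In particular, $u$ is $1$-Lipschitz.

*Smoothness.* Up to sign, the last two terms of $G$ are Moreau envelopes of distances to convex sets. Their gradients are $1$-Lipschitz and have norm at most $1$.

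The Hessian $\nabla^2u_i$ is bounded, involves only $z_{i-1}$ and $z_i$, and vanishes for $z_i\ge30$. For $z_i<30$ we have $u_i\le1$, so $\partial_iF(u)\le40$ by Lemma 5(a). Hence $\sum_i\partial_iF(u)\nabla^2u_i$ is tridiagonal with $O(1)$ entries. Together with the smoothness of $F$, this shows that $\nabla(F\circ u)$ is $O(1)$-Lipschitz.

*Proof of (a).* Lemma 5(b) gives $\|\nabla G\|\le7\kappa+2\le8\kappa$.

All three terms of $G$ have nonnegative partial derivatives, so it suffices to bound one of their gradients from below. If some $z_i\le-2$, the second term has a gradient of norm $1$. If $z_T\ge3$, so does the third.

Otherwise, let $l-1$ be the last index in $\{0,\dots,T-1\}$ with $z_{l-1}\ge3$, and let $x=u(z)_+$. Then $x_l\ge2/40$, and $x_i\le7/40$ for all $i\ge l$. Let $k\ge l$ be the last index with $\|x_{\ge k}\|\ge1/40$. Then $\|x_{\ge k}\|\le8/40$, so Lemma 5(c) gives $\|\nabla F(u)\|\ge1/160$. Since $\nabla G(z)\ge\nabla F(u)/80\ge0$ entrywise, we get $\|\nabla G(z)\|\ge c_0$.

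*Proof of (b).* Let $z\in O_t$. For $i>t$, both $u_i(z)$ and $u_i(z_{\le t})$ are negative. For $i\le t$, they are equal. As $F$ depends only on $u_+$, the first term of $G$ takes the same value at $z$ and at $z_{\le t}$. So does the second term, and the third vanishes at both points. The bounds on $G$ follow from Lemma 5(a).

*Proof of (c).* Since $t\gamma'(t)$ is bounded, $|\langle\nabla u_i(z),z\rangle-u_i(z)|=O(1)$. By Lemma 5 and $\kappa=O(\sqrt T)$,

$$|\langle\nabla(F\circ u)(z),z\rangle|\le2F(u)+O(\kappa\sqrt T)=O(2^mT).$$

For the second term, let $e=(-\mathbf 1-z)_+$. Its contribution to $G(z)-\langle\nabla G(z),z\rangle$ is zero if $e=0$. Otherwise it equals

$$\varphi'(\|e\|)\big(\|e\|+\langle\mathbf 1,e\rangle/\|e\|\big)-\varphi(\|e\|)\in[0,\,1/2+\sqrt T].$$

The third term contributes at most $3/2$ in absolute value. ∎
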